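\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\EP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Extra-sample Error of Sparse, Low-rank and Other Scale-invariant Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sparse reduced rank regression, the in-sample error can be controlled with no condition on the design. We determine what can be achieved for the extra-sample error, the target of cross-validation, with no condition on the distribution of the predictors. For every model that is closed under scaling, $n$ times the minimax excess error has, for large $n$, the same order as the in-sample Gaussian minimax risk at the least favorable design. The upper bound is a non-asymptotic oracle inequality with leading constant one, an additive confidence term and no extra logarithmic factor. It holds for arbitrary collections of nonconvex, unbounded, vector-valued models, and it needs only a conditional second moment of the response. For sparse reduced rank regression with sub-Gaussian noise we find the minimax rate at every sample size. The degrees of freedom are charged at the noise level, whereas the inflation due to variable selection is charged at the scale of the whole response.
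\end{abstract}

\section{Background}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a pair $(x,y)$ with $y\in\RR^m$, and let $f_0(x)=\EE[y\mid x]$. A model is a class $\cF$ of $\RR^m$-valued functions of $x$. Our leading example is sparse reduced rank regression, where $x\in\RR^p$ and
\[
\cF_{J,r}=\{x\mapsto B^Tx:\ B\in\RR^{p\times m}\text{ has at most $J$ nonzero rows, } \mathrm{rank}(B)\le r\}
\]
for $1\le J\le p$ and $1\le r\le J\wedge m$. Building on \citet{BSW} and \citet{She}, \citet{ST} showed that an information criterion keeps the \emph{in-sample} error of this model within the order $\sigma^2(\DF+\IF)$ for every design. Here $\sigma$ is the noise level, and
\begin{equation}\label{dfif}
\DF=(J+m-r)r,\qquad \IF=J\log(ep/J)
\end{equation}
are the degrees of freedom and the inflation.

Cross-validation aims at the \emph{extra-sample} error, which is incurred at a new value of $x$. Measured relative to that of $f_0$, it is
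\[
L(f)=\EE\|f(x)-f_0(x)\|^2 .
\]
She and Tran link the two errors by an identity for a fixed candidate model, evaluate it for Gaussian predictors, and use it to calibrate cross-validation to the in-sample rate. Their work leaves a basic question open. Does an in-sample rate that is valid for all designs carry over to the extra-sample error, for all distributions of the predictors?

Some condition on the response is needed. We write $\cP(\tau)$ for the set of distributions of $(x,y)$ such that, almost surely,
\begin{equation}\label{moment}
\EE[\ip{y}{v}^2\mid x]\le\tau^2\|v\|^2\quad\text{for all }v\in\RR^m .
\end{equation}
For $m=1$, \citet{MVZ} proved that no nontrivial guarantee exists without such a bound, and that $\tau$ cannot be replaced by the noise level. Moreover, an estimator that returns a linear function can have excess error of order $\tau^2$ at every sample size \citep{Shamir,MVZ}. So the question cannot be settled by any criterion that selects a coefficient matrix.

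The literature offers two kinds of results. The first restricts the predictors, through boundedness of the model, a lower isometry or an equivalence of moments \citep{LRS,Mendelson}. The local entropy analysis of \citet{LN}, for instance, treats low-rank regression with Gaussian predictors. The second kind is distribution-free. For a $d$-dimensional linear model, the rate $\tau^2d/n$ is attainable in expectation \citep{FW,MVZ}. At confidence level $1-\delta$, \citet{MVZ} obtained $\tau^2\{d\log(n/d)+\log(1/\delta)\}/n$, and \citet{TLSJ} adapt that predictor to weaker moments. The argument extends to VC-subgraph classes, and \citet[Section 5.3]{MVZ} name two obstacles to going further: the entropy of a truncated class, and multiplier processes with only two moments. A logarithm is unavoidable for some VC classes \citep{RST}, so VC dimension does not tell when the rate is $1/n$. Related transductive results, in which the test design is known, are in \citet{MVZ2}, \citet{QRZ} and \citet{QX}.

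We measure a model by the local entropy of \citet{LeCam} and \citet{Birge}, taken at the worst design. Call a set $\varepsilon$-separated if its pairwise distances exceed $\varepsilon$. For a subset $Z$ of a Euclidean space, let $\kappa(Z)$ be the least $\kappa\ge1$ such that, for all $\varepsilon>0$, every $\varepsilon$-separated subset of $Z$ that lies in a closed ball of radius $2\varepsilon$ has at most $e^{\kappa}$ points. For a design $X=(x_1,\dots,x_N)$, let $f(X)$ be the $N\times m$ matrix with rows $f(x_i)$, and let $\cF(X)=\{f(X):f\in\cF\}$. Define
\begin{equation}\label{kappa}
\kappa_n(\cF)=\sup_{N\le n}\ \sup_{X}\ \kappa(\cF(X)),\qquad \kappa(\cF)=\sup_n\kappa_n(\cF).
\end{equation}
We also need the complexity of a single response,
\[
\kappa_n^\flat(\cF)=\sup_{v\in\RR^m}\kappa_n\big(\{\ip{f(\cdot)}{v}:f\in\cF\}\big).
\]

This paper has three main results. The first is an oracle inequality with leading constant one and remainder $\tau^2\{\kappa_n(\cF)+\log(1/\delta)\}/n$. It holds for every model under \eqref{moment} alone, and adaptively over countably many models. The second is a matching lower bound for all models that are closed under scaling, which answers the question above for this whole family. The third separates the noise level from the response scale. It shows that the minimax extra-sample rate of $\cF_{J,r}$ is $\tau^2\wedge\{(\sigma^2\DF+\tau^2\IF)/n\}$.

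We use $\|\cdot\|$ for Euclidean and Frobenius norms and $u_i$ for the $i$th row of $u$. For an index set $T$, $\ip{u}{u'}_T=\sum_{i\in T}\ip{u_i}{u'_i}$ and $\|u\|_T^2=\ip{u}{u}_T$. The set of $N\times m$ matrices whose rows have norm at most one is $\BB$. The letters $C,c$ denote positive absolute constants. A vector $\zeta$ is sub-Gaussian with scale $s$ if $\EE e^{\ip{\zeta}{u}}\le e^{s^2\|u\|^2/2}$ for all $u$. For a probability vector $Q$ and positive weights $\Pi$, not necessarily normalized, $\KL(Q)=\sum_\omega Q_\omega\log(Q_\omega/\Pi_\omega)$. We write
\[
U\in\cE(s)\quad\text{if}\quad \EE e^{U/s}\le1 .
\]
This implies $\EE U\le0$ and $\EP\{U>s\log(1/\delta)\}\le\delta$. By convexity, the property survives increasing $s$, averaging and taking conditional expectations, and $\cE(s)+\cE(s')\subset\cE(s+s')$ whatever the dependence. For measurability, every model is assumed to have a countable subclass of which all its members are pointwise limits. Estimators use this subclass, and nets are built greedily from an enumeration of it.

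\section{Validation on a Common Design}\label{sec:proc}

The structural cross-validation of \citet{ST} computes each candidate pattern once and shares it between the folds. We also share one object between the training rows and the validation rows, but we compute it from the predictors alone. Throughout this section $\tau=1$; the general case follows by rescaling.

A net of $\cF(X)$ would be the obvious choice. When the model is wrong, however, rounding to a net changes the error by a first-order term. We avoid this term by rounding at random and without bias.

\begin{lemma}\label{lem:code}
Let $Z$ be a finite set with $\kappa(Z)\le\kappa$, and let $\eta>0$. There are finitely many points $u_\omega$ and weights $\Pi_\omega>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every point $z$, $\sum_\omega\Pi_\omega\exp(-\|u_\omega-z\|^2/\eta^2)\le1$. This remains true if the $u_\omega$ are projected onto a closed convex set that contains $Z$.
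\item[(b)] For every $z\in Z$ there is a probability vector $Q$ with
\[
\EE_Qu=z,\qquad \EE_Q\|u-z\|^2\le32\kappa\eta^2,\qquad \KL(Q)\le24\kappa .
\]
\end{enumerate}
\end{lemma}

We call $(u_\omega,\Pi_\omega)$ a codebook. The proof applies the randomized telescoping sum of \citet{RG} to a chain of nets. The weights are normalized only locally, so the diameter of $Z$ does not appear.

Fix a design $X$ of size $N\le n$, and let $b_1,\dots,b_N$ be independent Bernoulli$(1/2)$ marks. A \emph{rule} sees $(x_i,b_i,b_iy_i)_{i\le N}$ and returns $\hat g\in\BB$. It is judged on the validation rows $T=\{i:b_i=0\}$. For a model $\cF$, let $Z(\cF)$ be a maximal $N^{-1/2}$-separated subset of $\cF(X)\cap\BB$. This set is finite. We use two rules, each of which returns zero if it has no candidates.

\medskip\noindent\textbf{Rule A.} The input is a collection of models $\cF_j$ with weights $\pi_j>0$, $\sum_j\pi_j\le1$. Put $\lambda=1/200$ and $\alpha=1/20000$.
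\begin{enumerate}
\item[a)] Keep the finitely many $j$ with $\log(1/\pi_j)\le n$ and $Z(\cF_j)\ne\emptyset$. For each, take a codebook of $Z(\cF_j)$ with $\kappa=\kappa_n(\cF_j)$ and $\eta^2=1/\alpha$, project its points onto $\BB$, and multiply its weights by $\pi_j$. Let $(g_\omega,\Pi_\omega)$ be the disjoint union of the results.
\item[b)] With $\chi(s)=(-1)\vee(s\wedge1)$, put
\[
\Delta(g,g')=\lambda^{-1}\sum_{i}b_i\,\chi(\lambda\ip{y_i}{g_i-g_i'}).
\]
Let $\Delta(Q,Q')$ be its mean under $g\sim Q$, $g'\sim Q'$. With $g_Q=\EE_Qg$, put
\[
H(Q)=\tfrac12\|g_Q\|_T^2+\tfrac12\EE_Q\|g\|_T^2+400\,\KL(Q).
\]
\item[c)] Return $\hat g=g_{\hat Q}$, where $\hat Q$ minimizes $\max_{Q'}\{H(Q)-H(Q')-2\Delta(Q,Q')\}$.
\end{enumerate}

\noindent\textbf{Rule B.} The input is one model $\cF$. Put $\hat R(g)=\|g\|_T^2-2\sum_ib_i\ip{y_i}{g_i}$. Let $g^{(1)}$ minimize $\hat R(g)$ over $Z(\cF)$, and let $g^{(2)}$ minimize $\hat R((g^{(1)}+g)/2)$ over $Z(\cF)$. Return $\hat g=(3g^{(1)}+g^{(2)})/4$.

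\medskip
Rule A combines $Q$-aggregation \citep{DRZ}, in the localized form of \citet{MVZ2}, with the truncated min--max comparisons of \citet{AC}. Rule B is a variant of the star estimator \citep{Audibert,LRS}.

\begin{theorem}\label{th:val}
Fix any design of size $N\le n$. Let $y_1,\dots,y_N$ be independent of each other and of the marks, with $\EE\ip{y_i}{v}^2\le\|v\|^2$ for all $v$. Let $a\in\BB$ be the matrix of their means, and put
\[
D(z)=\|\hat g-a\|_T^2-\|z-a\|_T^2+\tfrac1{20}\|\hat g-z\|_T^2 .
\]
\begin{enumerate}
\item[(i)] Under Rule A, for every $j$ and every $z\in\cF_j(X)\cap\BB$,
\[
D(z)-C\{\kappa_n(\cF_j)+\log(1/\pi_j)\}\in\cE(C).
\]
\item[(ii)] Suppose also that each $y_i-a_i$ is sub-Gaussian with scale $\sigma\le1$. Under Rule B, for every $z\in\cF(X)\cap\BB$,
\[
D(z)-C\{\sigma^2\kappa_n(\cF)+\kappa_n^\flat(\cF)\}\in\cE(C).
\]
\end{enumerate}
\end{theorem}

Here the models are the countable subclasses that the rules use. Exchanging the two folds and taking expectations shows that the two-fold cross-validation error exceeds the error $\sum_i\|y_i-z_i\|^2$ of any such $z$ by at most the complexity term, on average and for every design. The last term of $D(z)$ is a reserve that will pay for the passage to a new point.

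A rule yields a \emph{predictor} as follows. Average it over all orderings of the rows, so that it becomes permutation equivariant. Given $n$ marked observations, let $f_t(x)$ be the last row of its output on the first $t-1$ observations followed by $(x,0,0)$. The predictor is the average of $f_t$ over $\lfloor n/2\rfloor<t\le n$. This suffix averaging, and its analysis by two martingales, come from the work of \citet{ACSZ} on realizable learning. Negative quadratic terms were used to control martingale fluctuations by \citet{HZC}.

So far we compete only with functions that are bounded on the sample, whereas the best member of a model may take huge values with small probability. To handle these values we train on random subsamples, some of which will miss them, as in \citet{FB}. Let $\rho\ge1$ be an absolute constant, fixed in Appendix~\ref{app:main}, and let $n'=\lfloor n/3\rfloor$. If $n'=0$, set $\hat f=0$. Otherwise proceed as follows.
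\begin{enumerate}
\item Draw independent uniform subsets $S_1,S_2,\dots$ of size $n'$ from $\{1,\dots,2n'\}$.
\item For each $j$, each $l$ and each of the two rules, compute the predictor for the single model $\cF_j/\rho$ (with weight one) from $(x_i,y_i/\rho)_{i\in S_l}$. Multiply it by $\rho$ and project its values onto the unit ball.
\item Regard each of these functions as a one-element model with weight $\pi_j/\{2l(l+1)\}$. Let $\hat f$ be the predictor of Rule A for this collection, computed from the next $n'$ observations.
\end{enumerate}
Since $L$ is convex, $\hat f$ may be averaged over the marks and subsets without affecting any bound below.

\section{Optimal Extra-sample Complexity}\label{sec:main}

We compare two minimax risks. The first is in-sample, at the least favorable design:
\[
R_{\rm in}(\cF)=\sup_{N}\ \sup_X\ \inf_{\hat z}\ \sup_{f\in\cF}\ \EE\|\hat z-f(X)\|^2 ,
\]
where $\hat z$ observes $f(X)$ plus a matrix of independent $\mathcal N(0,1)$ errors. The second is extra-sample:
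\[
R_n(\cF,\tau)=\inf_{\tilde f}\ \sup_{P\in\cP(\tau)}\Big\{\EE L(\tilde f)-\inf_{f\in\cF}L(f)\Big\}.
\]
In the first problem the design is known, the model is correct and the noise is Gaussian. None of this is assumed in the second. We call $\cF$ \emph{scale-invariant} if it contains a nonzero function and $sf\in\cF$ whenever $f\in\cF$ and $s>0$. Models defined by sparsity or by matrix or tensor rank have this property.

\begin{theorem}\label{th:lower}
If $\cF$ is scale-invariant, then $R_{\rm in}(\cF)\ge c\,\kappa(\cF)$ and
\[
\liminf_{n\to\infty}\ nR_n(\cF,\tau)\ge c\,\tau^2\kappa(\cF).
\]
\end{theorem}

This is a standard testing bound, and it points to $\kappa$ as the right complexity. Our main result is that $\kappa$ is also sufficient, for all models and all sample sizes.

\begin{theorem}\label{th:main}
Let $\cF_1,\cF_2,\dots$ be arbitrary models, with weights $\pi_j>0$, $\sum_j\pi_j\le1$. Let $\hat f$ be the estimator of Section~\ref{sec:proc}. For every $P\in\cP(\tau)$, every $j$, every $f\in\cF_j$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
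\begin{equation}\label{oracle}
L(\hat f)\le L(f)+C\tau^2\,\frac{\kappa_n(\cF_j)+\log(1/\pi_j)+\log(1/\delta)}{n}.
\end{equation}
The same bound without the term $\log(1/\delta)$ holds for $\EE L(\hat f)$.
\end{theorem}

The predictors need not have any moment. The models need not be bounded, convex or correct, and no VC condition is imposed. The estimator does not depend on $\delta$, and the constant does not depend on $m$. The term $\log(1/\delta)$ is already necessary for estimating a Gaussian mean.

\begin{corollary}\label{cor:equiv}
For every scale-invariant model $\cF$, the four quantities
\[
R_{\rm in}(\cF),\qquad\kappa(\cF),\qquad\liminf_{n\to\infty}\frac{nR_n(\cF,\tau)}{\tau^2},\qquad\sup_{n}\frac{nR_n(\cF,\tau)}{\tau^2}
\]
are within absolute constant factors of each other. In particular, $\cF$ admits a distribution-free extra-sample rate $1/n$ if and only if its in-sample minimax risk is bounded over all designs.
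\end{corollary}

Thus any in-sample bound that holds uniformly over designs, however it was proved, yields an extra-sample oracle inequality of the same order.

The complexity is often easy to bound directly. Suppose that $\cF=\{f_\theta:\theta\in\RR^q\}$, where for each $x$ the coordinates of $f_\theta(x)$ are polynomials in $\theta$ of degree at most $d\ge1$. A standard rank argument, recalled in Appendix~\ref{app:poly}, gives
\begin{equation}\label{poly}
\kappa(\cF)\le Cq\log(1+d).
\end{equation}
For regression on $p_1\times p_2\times p_3$ tensors with a coefficient of CP rank at most $r$, the remainder in \eqref{oracle} is therefore of order $\tau^2\{r(p_1+p_2+p_3)+\log(1/\delta)\}/n$. No condition is placed on the factors or on the distribution of the predictors.

\section{Separating Degrees of Freedom from Inflation}\label{sec:two}

With many responses, $\tau$ can be much larger than the noise level. If $\|f_0(x)\|\le M$ and the noise is sub-Gaussian with scale $\sigma$, then \eqref{moment} holds with $\tau^2=M^2+\sigma^2$, and $M^2$ may grow in proportion to $m$. It then matters which part of the complexity is multiplied by $\tau^2$. For $0\le\sigma\le\tau$, let $\cP(\tau,\sigma)$ consist of those $P\in\cP(\tau)$ under which $y-f_0(x)$ is sub-Gaussian with scale $\sigma$ conditionally on $x$.

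\begin{theorem}\label{th:two}
If $P\in\cP(\tau,\sigma)$, the conclusions of Theorem~\ref{th:main} also hold, for the same estimator, with $\tau^2\kappa_n(\cF_j)$ replaced by
\[
\sigma^2\kappa_n(\cF_j)+\tau^2\kappa_n^\flat(\cF_j).
\]
\end{theorem}

Only the complexity of a single response is charged at the response scale. The estimator does not use $\sigma$. In $\cF_{J,r}$ each linear combination of the responses follows a $J$-sparse linear model, and the resulting bound is optimal.

\begin{theorem}\label{th:srrr}
Let $\hat f$ be built from all the models $\cF_{J,r}$, with weights $2^{-J}/J$. For every $P\in\cP(\tau,\sigma)$, every $(J,r)$, every $f\in\cF_{J,r}$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{srrr}
L(\hat f)\le L(f)+C\,\frac{\sigma^2\DF+\tau^2\IF+\tau^2\log(1/\delta)}{n},
\end{equation}
and likewise in expectation without the last term. For $P\in\cP(\tau)$ the same holds with $\sigma=\tau$. Conversely, for all $n,p,m,J,r$ and $0\le\sigma\le\tau$,
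\begin{equation}\label{srrrlow}
\inf_{\tilde f}\ \sup_{P\in\cP(\tau,\sigma):\,f_0\in\cF_{J,r}}\EE L(\tilde f)\ \ge\ c\,\Big\{\tau^2\wedge\frac{\sigma^2\DF+\tau^2\IF}{n}\Big\}.
\end{equation}
\end{theorem}

Since $L(\hat f)\le4\tau^2$ always, the two bounds match in every regime. When $\tau$ and $\sigma$ are comparable, the in-sample complexity of \citet{ST} is also the extra-sample one. In general, the price of predicting at a new point from an unknown distribution is an additional $\tau^2\IF/n$, which persists in the absence of noise.

The two terms in \eqref{dfif} therefore carry different scales. Because $\DF\le m\,\IF$, the rate does not depend on $r$ once $\tau^2\ge m\sigma^2$. If every response may carry a signal as large as its noise, rank reduction can improve the extra-sample rate only under assumptions on the predictors. It improves the in-sample rate without any.

\section{Discussion}

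For scale-invariant models, the in-sample and extra-sample problems have the same worst-case complexity. Conditions on the distribution of the predictors are not needed to reach it, provided that the prediction is allowed to leave the model. Unbiased codebooks replace chaining under heavy tails, and subsampling replaces entropy bounds for truncated classes.

The results have some limits. The estimator is not computationally efficient, and its constants are large. It needs an upper bound $\tau$; see \citet{DLLO} for the role of such knowledge when one estimator of a mean must serve all confidence levels. The sample size at which Theorem~\ref{th:lower} takes effect depends on the model, although Theorem~\ref{th:srrr} has no such restriction. Finally, we do not know whether Theorem~\ref{th:two} remains true when the noise has only a covariance bounded by $\sigma^2I$.

\appendix

\section{Proof of Lemma \ref{lem:code}}

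We begin with a counting fact.

\begin{lemma}\label{lem:pack}
Let $\kappa(Z)\le\kappa$ and let $\cN\subset Z$ be $\varepsilon$-separated. For each integer $l\ge1$, a ball of radius $2^l\varepsilon$ contains at most $e^{\kappa l}$ points of $\cN$. For every point $z$,
\[
\sum_{h\in\cN}\exp(-\kappa\|h-z\|^2/\varepsilon^2)\le e^{2\kappa}.
\]
\end{lemma}

\begin{proof}
The case $l=1$ is the definition. For $l\ge2$, a maximal $2\varepsilon$-separated subset of the points in the ball has at most $e^{\kappa(l-1)}$ elements, by induction. The balls of radius $2\varepsilon$ around them cover all the points, and each contains at most $e^\kappa$ of them. Splitting into shells around $z$ bounds the sum by $e^\kappa+\sum_{l\ge2}e^{\kappa(l-4^{l-1})}\le e^\kappa+1\le e^{2\kappa}$.
\end{proof}

Put $\varepsilon^2=2\kappa\eta^2$. For $l\ge0$, let $\cN_l$ be a maximal $2^{-l}\varepsilon$-separated subset of $Z$. Let $\omega=(l,h_0,h,h')$ range over all $l\ge1$, $h_0\in\cN_0$, $h\in\cN_l$ and $h'\in\cN_{l-1}$ with $\|h-h_0\|\le2\varepsilon$ and $\|h-h'\|\le3\cdot2^{-l}\varepsilon$. Define
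\[
u_\omega=h_0+2^l(h-h'),\qquad\Pi_\omega=2^{-l}e^{-\kappa(l+22)} .
\]
Given $l$ and $h_0$, Lemma~\ref{lem:pack} leaves at most $e^{\kappa(l+1)}$ choices of $h$, and then at most $e^\kappa$ choices of $h'$. We have $\|u_\omega-h_0\|\le3\varepsilon$, also after projection onto a closed convex set containing $Z$. Hence
\[
\|u_\omega-z\|^2/\eta^2\ge\kappa\|h_0-z\|^2/\varepsilon^2-18\kappa .
\]
The sum in (a) is thus at most $\sum_{l\ge1}2^{-l}e^{-\kappa(l+22)}e^{\kappa(l+2)}e^{18\kappa}e^{2\kappa}=1$.

For (b), choose $h_l\in\cN_l$ with $\|h_l-z\|\le2^{-l}\varepsilon$, and let $Q$ give mass $2^{-l}$ to $(l,h_0,h_l,h_{l-1})$ for each $l\ge1$. These indices are admissible, and
\[
\EE_Qu=h_0+\sum_{l\ge1}(h_l-h_{l-1})=z .
\]
On the support of $Q$ we have $\|u-z\|^2\le16\varepsilon^2=32\kappa\eta^2$. Also $\KL(Q)=\sum_l2^{-l}\kappa(l+22)=24\kappa$.

Since $Z$ is finite, $h=h'$ for all large $l$, so the $u_\omega$ take finitely many values. Merge equal points and add their weights. This preserves (a) and, by the log-sum inequality, does not increase $\KL(Q)$. \qed

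\medskip
We will use the variational inequality
\begin{equation}\label{dv}
\EE_Q\varphi\le\KL(Q)+\log\sum_\omega\Pi_\omega e^{\varphi(\omega)},
\end{equation}
which is an instance of Jensen's inequality. Combined with Lemma~\ref{lem:code}, it gives the usual chaining bound.

\begin{lemma}\label{lem:chain}
Let $Z$ be countable with $\kappa(Z)\le\kappa$, and let $\zeta$ be sub-Gaussian with scale $s>0$. For every point $z$ and every $\gamma>0$,
\[
\sup_{h\in Z}\{\ip{\zeta}{h-z}-\gamma\|h-z\|^2\}-88s^2\kappa/\gamma\in\cE(s^2/\gamma).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take $Z$ finite. Put $\theta=\gamma/s^2$, take a codebook with $\eta^2=2/(\theta\gamma)$, and let
\[
\xi=\log\sum_\omega\Pi_\omega\exp\{\theta\ip{\zeta}{u_\omega-z}-\theta\gamma\|u_\omega-z\|^2\}.
\]
Then $\EE e^\xi\le1$ by (a). Applying \eqref{dv} to the vector $Q$ that (b) provides for $h$ gives $\theta\{\ip{\zeta}{h-z}-\gamma\|h-z\|^2\}\le64\kappa+24\kappa+\xi$.
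\end{proof}

\section{Proof of Theorem \ref{th:val}}

If $z,z',g\in\BB$ and $\|z-z'\|\le N^{-1/2}$, then $\|g-z\|_T^2$ and $\|g-z'\|_T^2$ differ by at most $4$. So $D(z)\le D(z')+5$. Since all complexities are at least one, we may assume that $z$ lies in $Z(\cF_j)$ in part (i) and in $Z(\cF)$ in part (ii).

\medskip\noindent\textit{Part (i).} As $D(z)\le5n$, we may assume $\log(1/\pi_j)\le n$. By Lemma~\ref{lem:code}(a),
\begin{equation}\label{kraft}
\sum_\omega\Pi_\omega e^{-\alpha\|g_\omega-z\|^2}\le1 .
\end{equation}

The function $\Phi(Q,Q')=H(Q)-H(Q')-2\Delta(Q,Q')$ is continuous and convex--concave on a product of simplices. Since $\Delta$ is antisymmetric, $\Phi(Q,Q)=0$. The minimax theorem therefore gives $\Phi(\hat Q,Q)\le0$ for all $Q$. So $\hat Q$ minimizes $-\Phi(\hat Q,\cdot)$, which is the sum of $\frac12\|g_Q\|_T^2$ and a convex function. It follows that
\[
\Phi(\hat Q,Q)+\tfrac12\|\hat g-g_Q\|_T^2\le0\quad\text{for all }Q.
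\]
With $V(Q)=\EE_Q\|g-g_Q\|_T^2$, this reads
\begin{align}
&\|\hat g-a\|_T^2+\tfrac12V(\hat Q)+400\,\KL(\hat Q)+\tfrac12\|\hat g-g_Q\|_T^2\notag\\
&\quad\le\|g_Q-a\|_T^2+\tfrac12V(Q)+400\,\KL(Q)+2\{\Delta(\hat Q,Q)-\ip{a}{\hat g-g_Q}_T\}.\label{basic}
\end{align}

To bound the last term, put $\gamma=\lambda/16$. Fix $g,g'\in\BB$ and a row $i$, and write
\[
v=g_i-g_i',\qquad\mu=\ip{a_i}{v},\qquad d=\|g_i-z_i\|^2+\|g_i'-z_i\|^2 .
\]
Then $\mu^2\le\|v\|^2\le2d$ and $d\le8$, so $|\lambda\mu+\gamma d|\le1$. For all real $s$ we have $e^{\chi(s)}\le1+s+s^2$. Hence
\begin{align*}
&\EE\exp\{b_i\chi(\lambda\ip{y_i}{v})-(1-b_i)(\lambda\mu+\gamma d)\}\\
&\quad\le\tfrac12(1+\lambda\mu+\lambda^2\|v\|^2)+\tfrac12\{1-\lambda\mu-\gamma d+(\lambda\mu+\gamma d)^2\}\\
&\quad\le1-(\gamma/2-3\lambda^2-8\gamma^2)d\ \le\ e^{-\alpha d}.
\end{align*}
Let
\[
\varphi(g,g')=\lambda\{\Delta(g,g')-\ip{a}{g-g'}_T\}-\gamma\{\|g-z\|_T^2+\|g'-z\|_T^2\}
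\]
and $\xi=\log\sum_{\omega,\omega'}\Pi_\omega\Pi_{\omega'}e^{\varphi(g_\omega,g_{\omega'})}$. The codebook depends only on the design, so independence of the rows and \eqref{kraft} give $\xi\in\cE(1)$. By \eqref{dv} for $\hat Q\otimes Q$, the last term of \eqref{basic} is at most
\[
\tfrac18\{\|\hat g-z\|_T^2+V(\hat Q)+\EE_Q\|g-z\|_T^2\}+400\{\KL(\hat Q)+\KL(Q)+\xi\}.
\]
The terms $\KL(\hat Q)$ cancel. Using $\frac12\|\hat g-g_Q\|_T^2\ge\frac14\|\hat g-z\|_T^2-\frac12\|g_Q-z\|_T^2$, we obtain
\[
\|\hat g-a\|_T^2+\tfrac18\|\hat g-z\|_T^2\le\EE_Q\|g-a\|_T^2+\EE_Q\|g-z\|_T^2+800\,\KL(Q)+400\,\xi .
\]

Take the $Q$ that Lemma~\ref{lem:code}(b) provides for $z$ in the $j$th codebook. Then $\KL(Q)\le24\kappa_n(\cF_j)+\log(1/\pi_j)$. Projection onto $\BB$ acts row by row and does not increase the distance to $a_i$ or to $z_i$. Since $\EE_Qu=z$,
\[
\EE_Q\|g-a\|_T^2+\EE_Q\|g-z\|_T^2\le\|z-a\|_T^2+2\EE_Q\|u-z\|^2\le\|z-a\|_T^2+\frac{64\kappa_n(\cF_j)}{\alpha}.
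\]
This proves (i).

\medskip\noindent\textit{Part (ii).} Write $\kappa=\kappa_n(\cF)$, $\kappa^\flat=\kappa_n^\flat(\cF)$ and $u^{(k)}=g^{(k)}-z$. We use the identity
\[
\hat R((g+g')/2)=\tfrac12\hat R(g)+\tfrac12\hat R(g')-\tfrac14\|g-g'\|_T^2 .
\]
The two minimizations give $\hat R((g^{(1)}+g^{(2)})/2)\le\hat R(z)-\frac14\|u^{(1)}\|_T^2$. The output $\hat g$ is the midpoint of $g^{(1)}$ and $(g^{(1)}+g^{(2)})/2$, so
\begin{align*}
\hat R(\hat g)-\hat R(z)&\le-\tfrac18\|u^{(1)}\|_T^2-\tfrac1{16}\|u^{(1)}-u^{(2)}\|_T^2\\
&\le-\tfrac1{10}\big\{\tfrac34\|u^{(1)}\|_T^2+\tfrac14\|u^{(2)}\|_T^2\big\}.
\end{align*}
Put $\zeta_i=b_i(y_i-a_i)$ and $\zeta_i'=(2b_i-1)a_i$. Then $\|g-a\|_T^2=\hat R(g)+2\ip{\zeta+\zeta'}{g}+\|a\|_T^2$. Let $\gamma=1/5120$, and let $u$ range over $Z(\cF)-z$. By convexity,
\[
D(z)\le\max_u\{2\ip{\zeta+\zeta'}{u}-\tfrac1{20}\|u\|_T^2\}\le U_1+U_2+2\gamma U_3,
\]
where
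\begin{gather*}
U_1=\max_u\{2\ip{\zeta}{u}-\gamma\|u\|^2\},\qquad U_2=\max_u\{2\ip{\zeta'}{u}-\gamma\|u\|^2\},\\
U_3=\max_u\{\|u\|^2-128\|u\|_T^2\}.
\end{gather*}
The matrix $\zeta$ is sub-Gaussian with scale $\sigma\le1$, so Lemma~\ref{lem:chain} gives $U_1-C\sigma^2\kappa\in\cE(C)$. (If $\sigma=0$, then $U_1=0$.)

We reduce the other two terms to a single response by Gaussian rounding, as in the proof of the little Grothendieck inequality. Let $v\sim\mathcal N(0,I_m)$. For each value of $v$, the set $W_v=\{uv:u\in Z(\cF)-z\}\subset\RR^N$ satisfies $\kappa(W_v)\le\kappa^\flat$. With $s_i(v)=\sqrt{\pi/2}\,\|a_i\|\,\mathrm{sign}\ip{a_i}{v}$,
\[
\ip{a_i}{u_i}=\EE_v[s_i(v)\ip{u_i}{v}],\qquad\|u_i\|^2=\EE_v\ip{u_i}{v}^2 .
\]
Therefore
\[
U_2\le\EE_v\max_{w\in W_v}\Big\{2\sum_i(2b_i-1)s_i(v)w_i-\gamma\|w\|^2\Big\}.
\]
For fixed $v$, the vector $((2b_i-1)s_i(v))_i$ is sub-Gaussian with scale $\sqrt{\pi/2}$. Lemma~\ref{lem:chain} and averaging over $v$ give $U_2-C\kappa^\flat\in\cE(C)$.

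For $U_3$, let $\bar h$ denote the vector $h\in\RR^N$ with its entries clipped to $[-5,5]$, and put
\[
A(h)=\|h\|^2-16\|h\|_T^2-4\|h-\bar h\|^2 .
\]
Since $(1+e^{-s})/2\le e^{-s/4}$ on $[0,1]$, we have $\EE e^{-\|h\|_T^2/25}\le e^{-\|\bar h\|^2/100}$. Together with $\|h\|^2\le2\|\bar h\|^2+2\|h-\bar h\|^2$, this gives $\EE e^{A(h)/400}\le e^{-\|h\|^2/400}$. Let $\cN$ be a maximal $\varepsilon$-separated subset of $W_v$, with $\varepsilon^2=400\kappa^\flat$. By Lemma~\ref{lem:pack},
\[
\max_{h\in\cN}A(h)-800\kappa^\flat\in\cE(400).
\]
Each $w\in W_v$ is within $\varepsilon$ of some $h\in\cN$, and the map $h\mapsto h-\bar h$ is $1$-Lipschitz. Hence
\begin{equation}\label{normcomp}
\|w\|^2-64\|w\|_T^2-16\|w-\bar w\|^2\le2\max_{h\in\cN}A(h)+82\varepsilon^2 .
\end{equation}
Now take $w=uv$. From $(|s|-5)_+\le s^2/20$ and $\|u_i\|\le2$ we get
\[
16\,\EE_v\|w-\bar w\|^2\le\frac{16\cdot3}{400}\sum_i\|u_i\|^4\le\tfrac12\|u\|^2 .
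\]
The average over $v$ of the left side of \eqref{normcomp} is thus at least $\frac12(\|u\|^2-128\|u\|_T^2)$. So $U_3-C\kappa^\flat\in\cE(C)$. Adding the three bounds proves (ii). \qed

\section{Proofs of Theorem \ref{th:lower} and Corollary \ref{cor:equiv}}

We use a consequence of Birg\'e's form of Fano's lemma \citep[Corollary 2.18]{Massart}. If $M\ge2$ distributions have pairwise Kullback--Leibler divergences at most $\frac12\log M$, then every test between them errs with probability at least $1/7$ under one of them.

Take a design $X$ of size $N$ and functions $f_1,\dots,f_M\in\cF$ such that the $f_k(X)$ are $\varepsilon$-separated and lie in a ball of radius $2\varepsilon$. Since $\cF$ contains a ray, $M\ge3$ is possible, so $\kappa(\cF)$ is the supremum of $\log M$ over such configurations. Multiplying the $f_k$ by a common factor, we can give $\varepsilon$ any positive value.

In the in-sample problem take $\varepsilon^2=(\log M)/16$. The divergences are at most $8\varepsilon^2=\frac12\log M$, so the minimax risk is at least $\varepsilon^2/28$.

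In the extra-sample problem let $x$ be uniform on the $N$ design points, and let $y=f_k(x)+e$ with independent $e\sim\mathcal N(0,\tau^2I/2)$. Take $\varepsilon^2/N=\tau^2(\log M)/(32n)$. The common factor tends to zero as $n\to\infty$. For large $n$ we therefore have $\|f_k(x_i)\|^2\le\tau^2/2$ for all $k,i$, and the $M$ distributions belong to $\cP(\tau)$. The divergences between the samples are at most $16n\varepsilon^2/(N\tau^2)=\frac12\log M$. Hence $R_n(\cF,\tau)\ge\varepsilon^2/(28N)$. Taking suprema over configurations proves Theorem~\ref{th:lower}.

For the corollary, Theorem~\ref{th:main} gives $nR_n(\cF,\tau)\le C\tau^2\kappa(\cF)$ for all $n$. It remains to bound $R_{\rm in}(\cF)$. Let the observation be $z+\zeta$ with $z=f(X)$, and let $\hat z$ minimize the residual sum of squares to within $1$ over a countable dense subset of $\cF(X)$. Then
\[
\|\hat z-z\|^2\le4\{\ip{\zeta}{\hat z-z}-\tfrac14\|\hat z-z\|^2\}+2,
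\]
and Lemma~\ref{lem:chain} gives $\EE\|\hat z-z\|^2\le C\kappa(\cF)$. \qed

\section{Proofs of Theorems \ref{th:main} and \ref{th:two}}\label{app:main}

We take $\tau=1$, so that $\|f_0(x)\|\le1$ almost surely. The first step passes from validation rows to a new point.

\begin{lemma}\label{lem:transfer}
Let $\|f(x)\|\le1$ almost surely, and let $K\ge0$. Suppose that, on i.i.d.\ samples of each size $N\le n$, a rule satisfies $D(f(X))-K\in\cE(s)$, with $a=f_0(X)$. Then its predictor $\tilde f$ satisfies
\[
n\{L(\tilde f)-L(f)\}-4K\in\cE(4s+5440).
\]
\end{lemma}

\begin{proof}
Since $D$ is convex in $\hat g$ and the sample is exchangeable, the hypothesis also holds for the rule averaged over orderings. Let $D_t$ be the value of $D(f(X))$ for that rule on the first $t$ triples $(x_i,y_i,b_i)$. Let $I=\{t:\lfloor n/2\rfloor<t\le n\}$, so that $|I|\ge n/2$ and $\sum_{t\in I}1/t\le1$. Put
\begin{align*}
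G_t&=(1-b_t)\{\|f_t(x_t)-f_0(x_t)\|^2-\|f(x_t)-f_0(x_t)\|^2\},\\
W_t&=(1-b_t)\|f_t(x_t)-f(x_t)\|^2,\qquad U_t=G_t+W_t/40 .
\end{align*}
Then $G_t^2\le16W_t$ and $W_t\le4$, so $U_t^2\le17W_t$. Let $\theta=1/680$. Since $e^u\le1+u+u^2$ for $|u|\le1$, for every $\sigma$-field $\mathcal A$ we have
\begin{align}
\EE[e^{-\theta U_t}\mid\mathcal A]&\le\exp\{-\theta\,\EE[G_t\mid\mathcal A]\},\label{fwd}\\
\EE[e^{\theta U_t}\mid\mathcal A]&\le\exp\{\theta\,\EE[G_t+W_t/20\mid\mathcal A]\}.\label{bwd}
\end{align}

Given the first $t-1$ triples, $G_t$ has mean $\frac12\{L(f_t)-L(f)\}$. Iterating \eqref{fwd} gives
\[
\sum_{t\in I}\big[\tfrac12\{L(f_t)-L(f)\}-U_t\big]\in\cE(680).
\]

Next let $\mathcal G_t$ be the $\sigma$-field of events that are invariant under permutations of the first $t$ triples. By equivariance, $\EE[G_t+W_t/20\mid\mathcal G_t]=D_t/t$. For $t'>t$, both $U_{t'}$ and $D_{t'}$ are $\mathcal G_t$-measurable. Applying \eqref{bwd} with $\mathcal A=\mathcal G_t$, for $t\in I$ in increasing order, gives
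\[
\sum_{t\in I}(U_t-D_t/t)\in\cE(680).
\]

Finally, $\sum_{t\in I}D_t/t-K\in\cE(s)$ by hypothesis. Adding the three relations and using the convexity of $L$, we get $\frac12|I|\{L(\tilde f)-L(f)\}-K\in\cE(s+1360)$. Multiply by $2n/|I|\le4$.
\end{proof}

We now remove the bound on $f$. Both theorems are trivial for $n<3$, so assume $n'\ge1$; then $n\le5n'$.

Let $\tilde f$ be one of the functions produced in Step 2, with indices $j$ and $l$. A one-element model has $\kappa=1$, and $\log\{2l(l+1)\}\le2+2\log l$. So Theorem~\ref{th:val}(i) and Lemma~\ref{lem:transfer} show that, conditionally on everything used in Steps 1 and 2,
\begin{equation}\label{top}
n'\{L(\hat f)-L(\tilde f)\}-C_1\{3+2\log l+\log(1/\pi_j)\}\in\cE(C_1).
\end{equation}
The absolute constant $C_1$, which we take to be at least $3$, does not depend on $\rho$, because $\tilde f$ has been projected onto the unit ball. We fix
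\[
\rho=1+\sqrt{4+12C_1}.
\]

Fix $f$ in the countable subclass of $\cF_j$. For Theorem~\ref{th:main} use Rule A and put $K=\kappa_n(\cF_j)$. For Theorem~\ref{th:two} use Rule B and put $K=\sigma^2\kappa_n(\cF_j)+\kappa_n^\flat(\cF_j)$. Define
\[
q=\EP\{\|f(x)\|>\rho\},\qquad L_0=\EE\big[\|f(x)-f_0(x)\|^2\,1\{\|f(x)\|\le\rho\}\big].
\]
Let $O=\{i\le2n':\|f(x_i)\|>\rho\}$ and $k=|O|$. The binomial moment generating function gives
\begin{equation}\label{binom}
k-4n'q\in\cE(1).
\end{equation}

Condition on $O$, and suppose first that $k\le n'/2$. Each $S_l$ avoids $O$ with probability
\[
\prod_{i=0}^{k-1}\frac{n'-i}{2n'-i}\ge3^{-k}.
\]
Let $l^*$ be the first index for which this happens. Its conditional mean is at most $3^k$, so
\begin{equation}\label{geom}
\log l^*-k\log3\in\cE(1).
\end{equation}

Given $O$ and all the subsets, the observations in $S_{l^*}$ are i.i.d.\ from $P$ conditioned on $\{\|f(x)\|\le\rho\}$. This conditioning leaves the law of $y$ given $x$ unchanged, and it makes $f/\rho$ bounded by one. Let $L'$ be the error under the conditioned distribution, and let $\tilde f$ be the function from Step 2 with indices $j,l^*$ and the chosen rule. The complexities are unchanged by rescaling, and projection onto the unit ball does not increase $L'$. So Theorem~\ref{th:val} and Lemma~\ref{lem:transfer} give
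\[
n'\{L'(\tilde f)-L'(f)\}-C\rho^2K\in\cE(C\rho^2).
\]
Since $L(\tilde f)\le(1-q)L'(\tilde f)+4q$ and $(1-q)L'(f)=L_0$, it follows that
\begin{equation}\label{base}
n'\{L(\tilde f)-L_0-4q\}-C\rho^2K\in\cE(C\rho^2).
\end{equation}

Add \eqref{top} with $l=l^*$, \eqref{base}, and $2C_1$ times \eqref{geom}. As $2\log3\le3$, $K\ge1$ and $\rho$ is an absolute constant, we obtain, conditionally on $O$,
\[
n'\{L(\hat f)-L_0-4q\}-3C_1k-C\{K+\log(1/\pi_j)\}\in\cE(C).
\]
If $k>n'/2$, the left side is negative, because $L(\hat f)\le4$ and $C_1\ge3$. The relation therefore holds unconditionally. Adding $3C_1$ times \eqref{binom} gives
\[
n'\{L(\hat f)-L_0-(\rho-1)^2q\}-C\{K+\log(1/\pi_j)\}\in\cE(C).
\]

Put $\bar L(f)=\EE[\|f(x)-f_0(x)\|^2\wedge(\rho+1)^2]$. We have $\|f-f_0\|\le\rho+1$ where $\|f\|\le\rho$, and $\|f-f_0\|\ge\rho-1$ elsewhere. So $L_0+(\rho-1)^2q\le\bar L(f)$, and
\[
n\{L(\hat f)-\bar L(f)\}-C\{K+\log(1/\pi_j)\}\in\cE(C).
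\]
Since $\bar L$ is continuous under pointwise limits, this extends to all $f\in\cF_j$. Both theorems follow because $\bar L\le L$. \qed

\section{Proof of Theorem \ref{th:srrr}}

\textit{Upper bound.} Fix a design and a support of size $J$. The corresponding fitted matrices form a set isometric to the matrices of rank at most $r$ in $\RR^{q\times m}$, for some $q\le J$. Take an $\varepsilon$-separated family of them in a ball of radius $2\varepsilon$, and subtract one of its members. The resulting matrices have rank at most $2r$ and norm at most $4\varepsilon$.

By \citet[Lemma 3.1]{CP}, for $0<\eta\le1$ the unit-norm matrices of rank at most $s$ in $\RR^{q\times m}$ have an $\eta$-net of size at most $(9/\eta)^{(q+m+1)s}$. Together with a grid for the norm, this bounds the size of the family by $e^{C(J+m)r}$. There are at most $e^{\IF}$ supports, and $(J+m)r\le2\DF$. Hence $\kappa(\cF_{J,r})\le C(\DF+\IF)$.

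For a single response the fitted vectors lie in a union of at most $e^{\IF}$ subspaces of dimension at most $J$. A volume comparison gives $\kappa_n^\flat(\cF_{J,r})\le\IF+J\log5\le3\IF$. The weights sum to at most one, and $\log(J2^J)\le2\IF$. Theorems~\ref{th:main} and~\ref{th:two} now give the upper bounds.

\medskip\noindent\textit{Lower bound.} We use independent $\mathcal N(0,\sigma^2I/2)$ noise and signals with $\|f_0(x)\|^2\le\tau^2/2$ almost surely. Such distributions belong to $\cP(\tau,\sigma)$. It suffices to prove \eqref{srrrlow} for each of the two terms separately.

\textit{Degrees of freedom.} Assume $\sigma>0$. Let $(d_1,d_2)$ be whichever of $(J,r)$ and $(r,m)$ has the larger product, so that $d_1d_2\ge\DF/2$. Let $x$ be uniform on the first $d_1$ coordinate vectors. Let $B$ have independent uniform entries $\pm\varepsilon$ in its upper left $d_1\times d_2$ block and zeros elsewhere, where
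\[
\varepsilon^2=\frac{\sigma^2d_1}{8n}\wedge\frac{\tau^2}{2d_2}.
\]
Flipping one sign gives a divergence of $4n\varepsilon^2/(d_1\sigma^2)\le1/2$ between the samples. By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$. Each wrong sign of a fitted value contributes at least $\varepsilon^2/d_1$ to $L$. So the Bayes risk is at least $d_2\varepsilon^2/4\ge c\{\tau^2\wedge(\sigma^2\DF/n)\}$.

\textit{Inflation.} Put $s=\lfloor\log_2(p/J)\rfloor+1$ and $M=Js\ge\IF/2$. Form $J$ disjoint blocks of $2^{s-1}$ predictors, and index the predictors in each block by the vectors $w\in\{\pm1\}^s$ with $w_1=1$. For $k\le J$ and $i\le s$, let $x^{k,i}$ vanish outside block $k$ and have $w$th coordinate $w_i$ inside it. Every sign pattern on these $M$ points equals $(\ip{\beta}{x^{k,i}})_{k,i}$ for a vector $\beta$ with a single nonzero entry $\pm1$ in each block.

Draw the pattern uniformly. Let $B$ have first column $\tau\beta/\sqrt2$ and zeros elsewhere. Give each of the $M$ points probability $1/(M\vee2n)$, and put the remaining mass at $x=0$. Each point is absent from the sample with probability at least $1/2$, and its sign is then independent of the data. So the Bayes risk is at least
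\[
\frac{M}{M\vee2n}\cdot\frac{\tau^2}{4}\ge c\{\tau^2\wedge(\tau^2\IF/n)\}.
\]
This completes the proof. \qed

\section{Complexity of polynomial models}\label{app:poly}

We prove \eqref{poly} by the rank argument of \citet{Alon}. A related count of polynomials underlies the sketching bounds of \citet{ZK}.

Let the matrices $z_s=f_{\theta_s}(X)$, $s\le M$, be $\varepsilon$-separated and lie in a ball of radius $2\varepsilon$. For an integer $k\ge1$, put
\[
A_{st}=\big\{1-\|z_s-z_t\|^2/(16\varepsilon^2)\big\}^k .
\]
The matrix $A$ is symmetric, with unit diagonal and other entries in $[0,(15/16)^k]$. Each column lists the values at $\theta_1,\dots,\theta_M$ of a polynomial of degree at most $2kd$. So the rank of $A$ is at most $R=\binom{q+2kd}{q}\le\{e(1+2kd/q)\}^q$, and
\[
M^2=(\mathrm{tr}\,A)^2\le R\|A\|^2\le R\{M+M^2(15/16)^{2k}\}.
\]
For $k=\lceil Cq\log(1+d)\rceil$ with $C$ large enough, $2R\le(16/15)^{2k}$. Then $M\le2R\le(16/15)^{2k}$, which gives \eqref{poly}. \qed

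\end{document}
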